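\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumitem}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\SC}{\mathcal{SC}}
\newcommand{\Net}{\mathcal N}
\newcommand{\Glin}{\mathcal G_{\mathrm{lin}}}
\DeclareMathOperator{\sgn}{sgn}

\title{Separation Capacity of Multilayer Threshold Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study Cover's separation capacity, the largest $N$ such that at least half of the binary labelings of almost every $N$-point set can be realized, for networks with $n$ inputs and a first layer of $h$ threshold units. The work of Baum and Kowalczyk places this capacity between $nh+1$ and $2(nh+1)$, and leaves open whether such networks store one or two patterns per weight. We prove three results. First, the capacity equals $2(nh+1)$, for all $n$ and $h$, whenever the upper layers can compute parity. Second, this formula fails for networks with one hidden layer: with two hidden units, the capacity is at most $3n+O(\sqrt n)$. Third, and this is our main result, one hidden layer nevertheless has capacity $(2-o(1))nh$ as $h\to\infty$, in every fixed dimension $n$. Thus, for random labels, half the number of hidden units in Baum's construction is sufficient, and this is optimal. The proof rests on a decomposition of arbitrary point sets in general position into grids.
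\end{abstract}

\section{Introduction}
How many patterns can a classifier store per adjustable weight? For a single threshold unit, Cover \cite{cover} showed that the answer is two. A unit with $n$ inputs realizes at least half of the dichotomies of $N$ points in general position if and only if $N\le 2(n+1)$, no matter where the points lie. The largest $N$ for which a class of classifiers has this property on almost every point set is called its separation capacity.

The corresponding question for multilayer networks of threshold units was taken up by Baum \cite{baum} and by Mitchison and Durbin \cite{md}. Baum proved that one hidden layer of $\lceil N/n\rceil$ units realizes every dichotomy of $N$ points in general position. Mitchison and Durbin obtained an upper bound of order $nh\log h$ on the capacity of networks with $h$ hidden units. Kowalczyk \cite{kow93} removed the logarithm by counting the dichotomies exactly on a special family of point sets of positive measure, and put forward two patterns per weight as the maximal capacity. Such a family gives only an upper bound, however, since other point sets could be harder. The journal version \cite{kow97} accordingly locates the capacity in the range
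\begin{equation}\label{eq:gap}
nh+1\ \le\ \SC\ \le\ 2(nh+1),
\end{equation}
that is, between one and two patterns per connection for the most efficient networks.

To our knowledge, the factor of two in \eqref{eq:gap} has not been reduced since. Two patterns per weight have been advocated as a general scaling law on the basis of an additivity argument and experiments \cite{fk}. Larger storage numbers are predicted for randomly drawn inputs \cite{bhk,mz}, and fewer units suffice for well-separated inputs \cite{vershynin,rajput}, but neither setting covers almost every point set. The interpolation results in \cite{bubeck,mt} go beyond Baum's by treating real labels and continuous activations, and do not bear on \eqref{eq:gap}.

Both classical methods stop short of the problem. Cover's recursion requires the classifier to be linear in its parameters. Baum's construction spends two units on every $n$ points of the smaller class, and so gains essentially nothing when the labels are random. In this paper, we replace each of them by a different argument.

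\medskip\noindent\textbf{Contributions.} We show that the correct constant in \eqref{eq:gap} is two, in the following sense.
\begin{enumerate}[label=(\roman*)]
\item If the layers above the first can compute parity, then Kowalczyk's point sets are the hardest ones, and the capacity is exactly $2(nh+1)$ for all $n$ and $h$ (Theorem~\ref{thm:parity}). This covers every fully connected network whose second hidden layer is at least as wide as the first.
\item With only one hidden layer, harder point sets exist. For $h=2$, the capacity is at most $3n+O(\sqrt n)$, as opposed to $4n+2$ (Proposition~\ref{prop:two}).
\item Our main result is that this loss vanishes as the layer grows. For fixed $n$, one hidden layer of $(1+o(1))N/(2n)$ units realizes almost all dichotomies of \emph{every} set of $N$ points in general position. The capacity is therefore $(2-o(1))nh$ (Theorem~\ref{thm:main}).
\end{enumerate}
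The rate of convergence in (iii) depends on $n$, and we do not determine the capacity of one hidden layer when $n$ is large relative to $h$.

Section~\ref{sec:cap} recalls the notion of separation capacity and a counting lemma. Section~\ref{sec:nets} introduces threshold networks and proves (i). Networks with one hidden layer are treated in Section~\ref{sec:one}, and Section~\ref{sec:design} collects consequences for network design. The appendices contain the notation, the results we quote from combinatorics and geometry, and two deferred proofs.

\section{Separation Capacity}\label{sec:cap}
\subsection{Definitions and Cover's counting function}
Let $\Net$ be a class of functions $\R^n\to\{\pm1\}$. A \emph{dichotomy} of a finite set $X\subset\R^n$ is a map $y\colon X\to\{\pm1\}$. It is \emph{realized} by $\Net$ if it is the restriction of a member of $\Net$. The set $X$ is in \emph{general position} if every subset of at most $n+1$ of its points is affinely independent. This holds for Lebesgue-almost every $N$-tuple. We use Cover's notion of capacity \cite{cover} in the form given in \cite{kow97,hb}.

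\begin{definition}
The \emph{separation capacity} $\SC(\Net)$ is the largest $N$ such that, for Lebesgue-almost every $(x_1,\dots,x_N)\in(\R^n)^N$, the class $\Net$ realizes at least half of the $2^N$ dichotomies of $\{x_1,\dots,x_N\}$.
\end{definition}

\begin{remark}\label{rem:open}
Adding a point at most doubles the number of realized dichotomies. Hence, if fewer than half of the dichotomies are realized on a nonempty open set of $N$-tuples, then $\SC(\Net)<N$.
\end{remark}

Cover's counting function is $C(N,M)\coloneqq2\sum_{r=0}^{M-1}\binom{N-1}{r}$. By the symmetry of the binomial coefficients,
\begin{equation}\label{eq:half}
C(N,M)\ge 2^{N-1}\quad\text{if and only if}\quad N\le 2M.
\end{equation}

\subsection{Counting dichotomies through subcubes}
The number of dichotomies can be bounded from below without any linear structure, by exhibiting subcubes in many directions. For a finite set $I$, a family $\mathcal A\subseteq\{\pm1\}^I$ \emph{strongly shatters} $S\subseteq I$ if there is a sign pattern on $I\setminus S$ all of whose $2^{|S|}$ extensions belong to $\mathcal A$. We include the short proof of the following known inequality.

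\begin{lemma}[Reverse Sauer inequality, \cite{br}]\label{lem:sauer}
The number of sets strongly shattered by $\mathcal A$ is at most $|\mathcal A|$.
\end{lemma}
\begin{proof}
We use induction on $|I|$, the case $I=\emptyset$ being clear. Fix $i\in I$. Let $\mathcal A_1$ and $\mathcal A_2$ consist of the patterns on $I\setminus\{i\}$ with at least one and with two extensions in $\mathcal A$, respectively. Then $|\mathcal A|=|\mathcal A_1|+|\mathcal A_2|$. Suppose that $\mathcal A$ strongly shatters $S$. If $i\notin S$, then $\mathcal A_1$ strongly shatters $S$. If $i\in S$, then $\mathcal A_2$ strongly shatters $S\setminus\{i\}$. The induction hypothesis gives the claim.
\end{proof}

\section{Threshold Networks}\label{sec:nets}
A \emph{threshold unit} is a function $\varphi$ that equals $+1$ where some affine function $\ell$ is positive, and $-1$ elsewhere. The layers above the first see the input only through the $h$ bits computed by the first layer. We may therefore describe them by a class $\mathcal G$ of functions $\{\pm1\}^h\to\{\pm1\}$, called \emph{readouts}, and set
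\[
\Net(n,h,\mathcal G)\coloneqq\{g(\varphi_1,\dots,\varphi_h)\colon g\in\mathcal G,\ \varphi_1,\dots,\varphi_h\text{ threshold units on }\R^n\}.
\]
Networks with one hidden layer correspond to the class $\Glin$ of readouts that are themselves threshold units. The \emph{parity} readout is the product of the $h$ bits.

For completeness, we first reprove the upper bound in \eqref{eq:gap}.

\begin{proposition}[\cite{kow93,kow97}]\label{prop:upper}
For all $n$ and $N$, there is a nonempty open set of $N$-tuples on which every class $\Net(n,h,\mathcal G)$ realizes at most $C(N,nh+1)$ dichotomies. In particular, $\SC(\Net(n,h,\mathcal G))\le2(nh+1)$.
\end{proposition}
\begin{proof}
Take $x_t$ close to $(t,t^2,\dots,t^n)$, $t\in[N]$. By Cramer's rule and the positivity of Vandermonde determinants, any $n+2$ of these points, taken in order, satisfy an affine dependence whose coefficients are nonzero and alternate in sign. Consequently, no affine function is alternately positive and nonpositive on $n+2$ of them. Each unit thus changes sign at most $n$ times along $x_1,\dots,x_N$, and the network does so at most $nh$ times. There are $C(N,nh+1)$ sign sequences with at most $nh$ changes. Now apply \eqref{eq:half} and Remark~\ref{rem:open}.
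\end{proof}

When parity is available, no set in general position has fewer dichotomies.

\begin{theorem}\label{thm:parity}
Suppose that $\mathcal G$ contains the parity readout. Then $\Net(n,h,\mathcal G)$ realizes at least $C(N,nh+1)$ dichotomies of every set of $N$ points in general position, and
\[
\SC(\Net(n,h,\mathcal G))=2(nh+1).
\]
\end{theorem}
\begin{proof}
Let $X$ be such a set. Fix $x_0\in X$ and a sign $\sigma$. Let $\mathcal A_\sigma$ consist of the restrictions to $X\setminus\{x_0\}$ of the realized dichotomies that take the value $\sigma$ at $x_0$. We claim that $\mathcal A_\sigma$ strongly shatters every $S\subseteq X\setminus\{x_0\}$ with $|S|\le nh$.

Partition $S$ into sets $S_1,\dots,S_h$, possibly empty, of size at most $n$. For each $x\in X\setminus S_r$, the set $S_r\cup\{x\}$ is affinely independent. A generic affine function $\ell_r$ that vanishes on $S_r$ therefore vanishes at no other point of $X$. Changing the sign of $\ell_1$ if necessary, we may assume that $\prod_r\ell_r(x_0)$ has sign $\sigma$. By adding a small affine function to $\ell_r$, we can prescribe its signs on $S_r$ without changing those on $X\setminus S_r$. The product of the resulting units is thus fixed outside $S$ and arbitrary on $S$, as claimed.

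Lemma~\ref{lem:sauer} gives $|\mathcal A_\sigma|\ge\sum_{r=0}^{nh}\binom{N-1}{r}$. Summing over the two values of $\sigma$ yields the count. The capacity follows from \eqref{eq:half} and Proposition~\ref{prop:upper}.
\end{proof}

\begin{remark}\label{rem:parity}
A second hidden layer of $h$ units suffices for parity: let its $r$th unit test whether at least $r$ bits equal $+1$, and threshold the alternating sum of these units. Parity can also be computed by a tree of $h-1$ two-input parity gates, each made of three threshold units and six connections.
\end{remark}

\section{Separation Capacity of Networks with One Hidden Layer}\label{sec:one}
The proof of Theorem~\ref{thm:parity} uses that parity responds to every one of its inputs, whatever the values of the others. A readout in $\Glin$ does not, and the following example shows that the difference matters.

\subsection{Example: Two hidden units}
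\begin{proposition}\label{prop:two}
For every $n$,
\[
\SC(\Net(n,2,\Glin))\le 3(n+1)+8\sqrt{n+1}+4.
\]
\end{proposition}
\begin{proof}
A threshold function of two bits is neither parity nor its negation, so one of its two level sets is a subcube or empty. Hence one of the two decision regions of the network is convex. It follows that a dichotomy cannot be realized if each class has a point in the convex hull of the other.

Put $m\coloneqq3(n+1)+\lceil8\sqrt{n+1}\rceil$. Following Gale \cite{gale}, let $x_t\coloneqq(-1)^t(1,t,\dots,t^{n-1})$ for $t\in[m]$, and add four further points at the origin. Suppose that $t_0<\dots<t_n$ alternate in parity. By the Vandermonde determinant, any $n$ of the vectors $x_{t_0},\dots,x_{t_n}$ are linearly independent, and all $n+1$ satisfy a linear dependence with positive coefficients. The origin is therefore interior to their convex hull. After any sufficiently small perturbation of the $m+4$ points, the last four still lie in each of these convex hulls.

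Label the points independently and uniformly, and extend the labels of $x_1,\dots,x_m$ to an infinite sequence of independent signs. Fix a class. Starting from $t_{-1}\coloneqq0$, let $t_r$ be the first index after $t_{r-1}$ that has the opposite parity and belongs to the class. The increments are independent and distributed as $2G-1$, where $G$ is geometric on $\{1,2,\dots\}$ with parameter $1/2$. They have mean $3$ and variance $8$, so Chebyshev's inequality gives $\Pr(t_n>m)\le1/8$. The last four points have equal labels with probability $1/8$. Hence, with probability at least $5/8$, each class has a point in the convex hull of the other. By Remark~\ref{rem:open}, the capacity is at most $m+3$.
\end{proof}

For $n\ge75$, this bound is smaller than $2(2n+1)$. The formula of Theorem~\ref{thm:parity} thus does not extend to one hidden layer.

\subsection{General case}
Our main result states that the formula does hold asymptotically in $h$.

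\begin{theorem}\label{thm:main}
For every $n\in\mathbb N$ and $\varepsilon>0$, there exist $N_0$ and $\kappa>0$ with the following property. If $X\subset\R^n$ consists of $N\ge N_0$ points in general position, then all but a fraction $e^{-\kappa N}$ of its dichotomies are realized by networks with one hidden layer of at most
\[
(1+\varepsilon)\frac{N}{2n}
\]
threshold units. Consequently, for every fixed $n$,
\[
\lim_{h\to\infty}\frac{\SC(\Net(n,h,\Glin))}{nh}=2.
\]
\end{theorem}

For $n=1$, this is elementary. A dichotomy of points on a line can be realized with one unit per sign change, and the number of sign changes of a random dichotomy is binomial with parameters $N-1$ and $1/2$. From now on, let $n\ge2$. Our plan is to find, inside $X$, groups of $n$ sequences that a single hyperplane can cut at $n$ independently chosen places. Each unit will then account for $n$ sign changes.

It is convenient to work in the space of weights. After a rotation, no hyperplane spanned by $n$ points of $X$ is parallel to the last coordinate axis. For $x=(x^{(1)},\dots,x^{(n)})$ and $u\in\R^n$, set
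\[
a_x(u)\coloneqq x^{(n)}-\sum_{i=1}^{n-1}u^{(i)}x^{(i)}-u^{(n)},\qquad H_x\coloneqq\{u\in\R^n\colon a_x(u)=0\}.
\]
Each $u$ defines a threshold unit through the affine function $x\mapsto a_x(u)$. By general position,
\begin{equation}\label{eq:simple}
\begin{gathered}
\text{any $n$ of the hyperplanes $H_x$, $x\in X$, meet in exactly one point,}\\
\text{and no $n+1$ of them have a common point.}
\end{gathered}
\end{equation}
These intersection points are called \emph{vertices}. Property \eqref{eq:simple} passes to subsets of $X$, and it is the only property of the hyperplanes that we shall use.

\begin{definition}\label{def:grid}
Let $k\ge2$. Consider an array $\Gamma=(x_{i,t})_{i\in[n],\,t\in[k]}$ of $nk$ distinct points of $X$. For $j\in[k]^n$, let $v_j$ be the common point of $H_{x_{1,j_1}},\dots,H_{x_{n,j_n}}$. We call $\Gamma$ a \emph{$k$-grid} if there are signs $\eta_{i,t}\in\{\pm1\}$ such that
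\begin{equation}\label{eq:grid}
\sgn a_{x_{i,t}}(v_j)=\eta_{i,t}\,\sgn(j_i-t)\qquad\text{for all }i\in[n],\ t\in[k],\ j\in[k]^n.
\end{equation}
Its $i$th \emph{row} is $(x_{i,t})_{t\in[k]}$, and its \emph{box} $B(\Gamma)$ is the convex hull of the $v_j$. Its \emph{conflict set} is
\[
D(\Gamma)\coloneqq\{z\in X\setminus\Gamma\colon H_z\cap B(\Gamma)\ne\emptyset\}.
\]
We say that $\Gamma$ \emph{lies in} a set $\Delta\subseteq\R^n$ if $B(\Gamma)\subseteq\Delta$.
\end{definition}

A point $z\in X\setminus\Gamma$ is outside $D(\Gamma)$ exactly when $a_z$ has the same sign at all $v_j$. A grid can therefore be labeled at the desired rate, with side effects confined to its conflict set.

\begin{lemma}\label{lem:net}
Let $\Gamma$ be a $k$-grid. For every dichotomy $y$ of $\Gamma$, there is a linear combination $F$ of $R(y)+2$ threshold units such that $F=y$ on $\Gamma$ and $F=0$ on $X\setminus(\Gamma\cup D(\Gamma))$. Here $0\le R(y)\le k$ and, for uniformly random $y$,
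\[
\E R(y)\le\frac k2+\frac{\sqrt{nk}}2.
\]
\end{lemma}
\begin{proof}
Let $j\in\{0,\dots,k\}^n$, and consider the vertex of $\Gamma$ with indices $\max\{j_i,1\}$. By \eqref{eq:simple}, exactly $n$ of the functions $a_x$ vanish there, and their linear parts are independent. A small displacement of the vertex thus gives these functions any prescribed signs and preserves all other signs. In view of \eqref{eq:grid}, we obtain a threshold unit $\psi_j$ with
\[
\psi_j(x_{i,t})=\begin{cases}\eta_{i,t},&t\le j_i,\\-\eta_{i,t},&t>j_i,\end{cases}
\]
whose values on $X\setminus(\Gamma\cup D(\Gamma))$ do not depend on $j$.

Let $s_i(t)$ be the number of sign changes in the sequence $+1,\ \eta_{i,1}y(x_{i,1}),\dots,\eta_{i,t}y(x_{i,t})$, and put $R=R(y)\coloneqq\max_is_i(k)$. For $0\le r\le R+1$, define $j(r)$ by $j(r)_i\coloneqq|\{t\in[k]\colon s_i(t)<r\}|$. Since $s_i$ is nondecreasing, $t\le j(r)_i$ holds if and only if $s_i(t)<r$. Set
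\[
F\coloneqq\frac12\sum_{r=0}^{R}(-1)^r\bigl(\psi_{j(r+1)}-\psi_{j(r)}\bigr).
\]
Every term vanishes on $X\setminus(\Gamma\cup D(\Gamma))$. At $x_{i,t}$, only the term with $r=s_i(t)$ is nonzero, so $F(x_{i,t})=(-1)^{s_i(t)}\eta_{i,t}=y(x_{i,t})$.

For random $y$, each $s_i(k)$ is binomial with mean $k/2$ and variance $k/4$. Hence
\[
\E R-\frac k2\le\Bigl(\E\sum_{i=1}^n\bigl(s_i(k)-k/2\bigr)^2\Bigr)^{1/2}=\frac{\sqrt{nk}}2.\qedhere
\]
\end{proof}

Side effects do no harm at points whose labels have already been set with larger output weights. This is the principle of sequential learning \cite{mgr}. What we need is therefore a partition of almost all of $X$ into grids, ordered so that conflicts only point backwards.

\begin{theorem}[Grid decomposition]\label{thm:decomp}
For all $n,k\ge2$ and $\gamma>0$, there exists $N_0$ with the following property. Every set $X$ of $N\ge N_0$ points satisfying \eqref{eq:simple} can be partitioned into blocks $X_1,\dots,X_T$ such that
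\begin{enumerate}[label=(\roman*)]
\item at most $\gamma N$ blocks are single points, and
\item every other block $X_s$ is a $k$-grid with $D(X_s)\subseteq X_1\cup\dots\cup X_{s-1}$.
\end{enumerate}
\end{theorem}

This statement involves no labels. We prove it in the next subsection, and first show how it yields the main result.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Choose $k\ge2$ with $\sqrt{n/k}+4/k\le\varepsilon/3$, and apply Theorem~\ref{thm:decomp} with $\gamma\coloneqq\varepsilon/(12n)$. Let $y$ be a dichotomy of $X$. If $X_s$ is a grid, let $F_s$ be the function from Lemma~\ref{lem:net}. If $X_s=\{x\}$, take a thin slab that contains $x$ and no other point of $X$, as in \cite{baum}, and let $F_s$ be $y(x)$ times its indicator. On $X$, this is a linear combination of two threshold units.

In both cases, $F_s=y$ on $X_s$ and $F_s=0$ on all later blocks. Thus, for $x\in X_s$,
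\[
\sum_{r=1}^T\lambda^rF_r(x)=\lambda^s\bigl(y(x)+O(\lambda)\bigr)\qquad\text{as }\lambda\downarrow0.
\]
For small $\lambda>0$, the sign of this sum is a network with one hidden layer that realizes $y$. The number of its hidden units is at most
\[
U(y)\coloneqq2\gamma N+\sum_{s\colon X_s\text{ is a grid}}\bigl(R(y|_{X_s})+2\bigr).
\]

Now let $y$ be uniformly random. There are at most $N/(nk)$ grids, so
\[
\E U\le2\gamma N+\frac N{2n}\Bigl(1+\sqrt{\frac nk}+\frac4k\Bigr)\le\Bigl(1+\frac{2\varepsilon}3\Bigr)\frac N{2n}.
\]
The blocks are disjoint and do not depend on $y$. The variables $R(y|_{X_s})$ are therefore independent, and they take values in $[0,k]$. By Hoeffding's inequality, $U$ exceeds its mean by more than $\varepsilon N/(6n)$ with probability at most $\exp(-\varepsilon^2N/(18nk))$. This proves the first assertion.

Unused units can be given output weight zero, so the capacity is at least $\lfloor2nh/(1+\varepsilon)\rfloor$ for all large $h$. Proposition~\ref{prop:upper} provides the matching upper bound.
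\end{proof}

\subsection{Decomposing a point set into grids}\label{sec:decomp}
We begin with an informal picture. Suppose that $n=2$ and that the lines $H_x$ locally form three families of nearly parallel lines, as in a triangular lattice. A grid drawn from two families is then crossed by about as many lines of the third, so we cannot afford to discard its conflict set for the sake of this grid alone. However, discarding a few consecutive lines of the third family clears a long corridor, which contains many disjoint grids. The discarded points thus serve many grids at once. This sharing breaks down only if a conflicting hyperplane accompanies a hyperplane of the grid over a long distance. Such companions rarely cross, and we shall absorb them into the grid.

Two lemmas make this precise. The first finds grids wherever the vertices are dense. In the plane, grids are close relatives of the mutually avoiding sets of \cite{aronov}, and the strategy of looking for small configurations in the dense cells of a partition is familiar from incidence geometry \cite{solymosi}.

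\begin{lemma}\label{lem:rich}
For all $n\ge2$, $K\ge3$, and $\beta>0$, there exists $m_0$ such that the following holds for $m\ge m_0$. If a convex set $\Delta\subseteq\R^n$ meets at most $m$ of the hyperplanes $H_x$ and contains at least $\beta m^n$ vertices, then some $K$-grid lies in $\Delta$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:rich}.
\end{proof}

The second lemma carries out the absorption. For a convex set $\Delta$, let $X(\Delta)$ be the set of $x\in X$ for which $H_x$ meets $\Delta$. Call a coloring of $X(\Delta)$ \emph{proper} if no vertex in $\Delta$ lies on the hyperplanes of two points of the same color.

\begin{lemma}\label{lem:closed}
For all $n,k\ge2$, there exists $K=K(n,k)\ge3$ with the following property. Let $\Delta$ be convex, let $X(\Delta)$ be properly colored, and suppose that some $K$-grid lies in $\Delta$. Then there is a $k$-grid $\Gamma$ lying in $\Delta$ such that no point of $D(\Gamma)$ has the color of a point of $\Gamma$.
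\end{lemma}
\begin{proof}
See Appendix~\ref{app:closed}.
\end{proof}

It is essential that $K$ depends neither on $|X(\Delta)|$ nor on the number of colors. We can now show that a small set of points absorbs the conflicts of many disjoint grids. The selection in the last step of the proof is a weighted version of one step of R\"odl's nibble \cite{rodl}.

\begin{lemma}\label{lem:round}
For all $n,k\ge2$ and $\Lambda\ge1$, there exists $N_1$ with the following property. Every set $X$ of $N\ge N_1$ points satisfying \eqref{eq:simple} contains a subset $Z$ and more than $\Lambda|Z|$ pairwise disjoint $k$-grids whose conflict sets are contained in $Z$.
\end{lemma}
\begin{proof}
Let $c=c(n)$ be the constant in the cutting lemma (Lemma~\ref{lem:cut}), let $K$ be as in Lemma~\ref{lem:closed}, and put $\beta\coloneqq1/(2cn^n)$. Fix an integer $m\ge n2^{n+2}$ for which Lemma~\ref{lem:rich} applies with $K$ and $\beta$. Set
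\[
\delta\coloneqq\frac1{6(nm)^n},\qquad\rho\coloneqq\frac1{4nk},\qquad p\coloneqq\frac{\delta\rho}{8\Lambda},\qquad\theta\coloneqq\frac{p^m}m,\qquad M\coloneqq\frac{mc}{p\theta}.
\]
None of these numbers depends on $X$ or $N$, and $N$ is assumed large in terms of them. We shall repeatedly use that a hyperplane $H_x$ contains at most $N^{n-1}$ vertices, and that two of the hyperplanes share at most $N^{n-2}$ vertices.

\smallskip\noindent\emph{Step 1: Many cells are rich.}
By Lemma~\ref{lem:cut}, we can partition $\R^n$ into at most $c(N/m)^n$ convex \emph{cells} $\Delta$ with $|X(\Delta)|\le m$. Call a cell \emph{rich} if it contains at least $\beta m^n$ vertices. There are $\binom Nn\ge(N/n)^n$ vertices, and at most $c\beta N^n=\frac12(N/n)^n$ of them belong to cells that are not rich. No cell contains more than $m^n$ vertices. Hence at least $3\delta N^n$ cells are rich.

\smallskip\noindent\emph{Step 2: Companions.}
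Call $x\in X$ \emph{heavy} if $H_x$ meets more than $cN^{n-1}/p$ cells, and \emph{light} otherwise. Since $\sum_\Delta|X(\Delta)|\le cN^n$, at most $pN$ points are heavy. Define a graph on $X$ by joining two distinct light points $x$ and $z$ whenever more than $\theta N^{n-1}$ cells meet both $H_x$ and $H_z$. Each cell meets at most $m$ hyperplanes, so all degrees in this graph are at most $M$.

Discard every cell that contains a vertex on the hyperplane of a heavy point. As the cells are disjoint, this removes at most $pN^n\le\delta N^n$ cells. Discard also every cell that contains a vertex on $H_x\cap H_z$, for distinct $x$ and $z$ at graph distance at most $m$. There are at most $(M+1)^mN$ such pairs, so this removes at most $(M+1)^mN^{n-1}\le\delta N^n$ cells. A family $\mathcal F$ of at least $\delta N^n$ rich cells remains.

For $\Delta\in\mathcal F$, color $X(\Delta)$ by the connected components of the graph induced on $X(\Delta)$. Points of the same color are at distance at most $m$, so the coloring is proper. Lemmas~\ref{lem:rich} and~\ref{lem:closed} yield a $k$-grid $\Gamma_\Delta$ lying in $\Delta$ that shares no color with its conflict set. Let $E_\Delta$ be the set of light points in $D(\Gamma_\Delta)$, and note that $|E_\Delta|\le m$. We record two properties.
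\begin{enumerate}[label=(\alph*)]
\item Each $x\in X$ belongs to $\Gamma_\Delta$ for at most $N^{n-1}$ cells $\Delta\in\mathcal F$, because each such cell contains a vertex on $H_x$.
\item If $x\in\Gamma_\Delta$ and $z\in E_\Delta$, then at most $\theta N^{n-1}$ cells meet both $H_x$ and $H_z$. Indeed, $x$ is light, since $\Delta$ was not discarded. The points $x$ and $z$ have different colors, so they are not adjacent.
\end{enumerate}

\smallskip\noindent\emph{Step 3: Random selection.}
Let $Z$ contain all heavy points, and each light point independently with probability $p$. Then $\E|Z|\le2pN$. Put $\pi\coloneqq\rho N^{1-n}$. For each $\Delta\in\mathcal F$, toss a further independent coin with success probability $\pi p^{-|E_\Delta|}$. This is at most $1$ for large $N$, as $n\ge2$. Call $\Delta$ \emph{active} if its coin succeeds and $E_\Delta\subseteq Z$. In this case, $D(\Gamma_\Delta)\subseteq Z$. For distinct $\Delta,\Delta'\in\mathcal F$,
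\[
\Pr(\Delta\text{ is active})=\pi,\qquad\Pr(\Delta\text{ and }\Delta'\text{ are active})=\pi^2p^{-|E_\Delta\cap E_{\Delta'}|}.
\]

Fix $\Delta$. By (a), at most $nkN^{n-1}$ cells $\Delta'$ satisfy $\Gamma_{\Delta'}\cap\Gamma_\Delta\ne\emptyset$. By (b), at most $nkm\theta N^{n-1}$ of them also satisfy $E_{\Delta'}\cap E_\Delta\ne\emptyset$. The probability that $\Delta$ is active and that $\Gamma_\Delta$ meets the grid of another active cell is thus at most
\[
\pi^2nkN^{n-1}\bigl(1+m\theta p^{-m}\bigr)=2nk\rho\,\pi=\frac\pi2.
\]
Let $A$ be the number of active cells whose grids meet the grid of no other active cell. Then
\[
\E\bigl(A-\Lambda|Z|\bigr)\ge\frac{\pi|\mathcal F|}2-2\Lambda pN\ge\frac{\delta\rho N}2-\frac{\delta\rho N}4>0.
\]
Some outcome therefore has $A>\Lambda|Z|$, which proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:decomp}]
Put $\Lambda\coloneqq1+2/\gamma$, and let $N_1$ be as in Lemma~\ref{lem:round}. We construct the blocks in rounds. Let $Y$ be the set of points not yet assigned to a block. If $|Y|\ge N_1$, apply Lemma~\ref{lem:round} to $Y$. At most $|Z|$ of the resulting disjoint grids meet $Z$, and we drop these. More than $2|Z|/\gamma$ grids remain, and in particular at least one. Append to the list first the points of $Z$, as single-point blocks, and then the remaining grids. The conflict set in $X$ of each of these grids is contained in $Z\cup(X\setminus Y)$, so (ii) holds.

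Once $|Y|<N_1$, append the points of $Y$ as single-point blocks. Since fewer than $N$ grids are used in total, the number of single-point blocks is at most $\gamma N/2+N_1$. This is at most $\gamma N$ for $N\ge2N_1/\gamma$.
\end{proof}

\section{Consequences for Threshold Network Design}\label{sec:design}
Suppose that a network has to fit random labels, and that nothing beyond general position is known about the inputs. Our results then give the following guidelines.
\begin{enumerate}[label=(\alph*)]
\item The first layer should have about $N/(2n)$ units. This is half of what Baum's construction uses to fit all labelings. With $(1-\varepsilon)N/(2n)$ units, only an exponentially small fraction of the dichotomies of the point sets in Proposition~\ref{prop:upper} is realized, whatever the upper layers are.
\item In fixed dimension, further layers bring no asymptotic gain. By Theorem~\ref{thm:main} and Proposition~\ref{prop:upper}, every architecture with $\mathcal G\supseteq\Glin$ has capacity $(2+o(1))nh$ as $h\to\infty$. This includes all fully connected threshold networks.
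\item For a narrow first layer, the readout matters. With $h=2$, adding parity raises the capacity from at most $3n+O(\sqrt n)$ to $4n+2$. For general $h$, the parity tree of Remark~\ref{rem:parity} stores $2(nh+1)$ patterns with $nh+6(h-1)$ connections. The number of patterns per connection thus tends to two as $n\to\infty$, uniformly in $h$.
\end{enumerate}

Two questions about networks with one hidden layer remain open. The constants in Theorem~\ref{thm:decomp} come from Ramsey's theorem and are very large, and we do not know whether the limit in Theorem~\ref{thm:main} is uniform in $n$. Moreover, our construction uses output weights of different magnitudes, so it does not decide whether a plain majority vote attains the same capacity.

\appendix
\section{Notation}
We write $[k]\coloneqq\{1,\dots,k\}$, and $\binom Yr$ for the family of $r$-element subsets of $Y$. The function $\sgn$ takes values in $\{-1,0,1\}$, with $\sgn0=0$. The closed segment between $u,u'\in\R^n$ is $[u,u']$. A grid is identified with its set of points when it appears in a set operation. Probability and expectation are denoted by $\Pr$ and $\E$.

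\section{Results from Combinatorics and Geometry}
\begin{theorem}[Erd\H os \cite{erdos}]\label{thm:erdos}
For all $n,L\in\mathbb N$ and $\beta>0$, there exists $m_0$ such that the following holds for $m\ge m_0$. If $|Y|\le m$ and $\mathcal E\subseteq\binom Yn$ has at least $\beta m^n$ members, then there are disjoint $L$-element sets $Y_1,\dots,Y_n\subseteq Y$ such that every set consisting of one element of each $Y_i$ belongs to $\mathcal E$.
\end{theorem}

\begin{theorem}[Product Ramsey theorem, {\cite[Section 5.1]{grs}}]\label{thm:ramsey}
For all $n,q,K\in\mathbb N$, there exists $L$ with the following property. If $|Y_1|=\dots=|Y_n|=L$ and $\binom{Y_1}2\times\dots\times\binom{Y_n}2$ is colored with $q$ colors, then there are $K$-element sets $Y_i'\subseteq Y_i$ such that the coloring is constant on $\binom{Y_1'}2\times\dots\times\binom{Y_n'}2$.
\end{theorem}

We need the cutting lemma in a form with disjoint cells.

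\begin{lemma}[Cutting lemma]\label{lem:cut}
For every $n$, there exists $c=c(n)$ such that the following holds for $N\ge m\ge n2^{n+2}$. Given $N$ hyperplanes satisfying \eqref{eq:simple}, one can partition $\R^n$ into at most $c(N/m)^n$ convex sets, each of which meets at most $m$ of the hyperplanes.
\end{lemma}
\begin{proof}
The standard form \cite{cf}, \cite[Theorem 6.5.3]{matousek} states that, for $1<r\le N$, the space $\R^n$ is covered by $O(r^n)$ generalized simplices with disjoint interiors, the interior of each meeting at most $N/r$ of the hyperplanes. A generalized simplex is an intersection of at most $n+1$ closed half-spaces, and the implied constant depends only on $n$.

Take $r=2N/m$. A hyperplane that meets a simplex but not its interior contains one of its at most $2^{n+1}$ nonempty faces. By \eqref{eq:simple}, each face lies in at most $n$ hyperplanes. Each closed simplex thus meets at most $m/2+n2^{n+1}\le m$ hyperplanes. Finally, choose a vector $e$ parallel to no facet of any simplex, and replace each simplex by the set of points $u$ such that $u+se$ is in its interior for all small $s>0$. These sets are convex, are contained in the respective simplices, and partition $\R^n$.
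\end{proof}

\section{Proofs of Subsection \ref{sec:decomp}}
\subsection{Proof of Lemma \ref{lem:rich}}\label{app:rich}
Let $L$ be given by Theorem~\ref{thm:ramsey} for $n$ factors, $3^{2n2^n}$ colors, and subsets of size $K+1$. Apply Theorem~\ref{thm:erdos} to the $n$-element subsets of $X(\Delta)$ whose vertices lie in $\Delta$. We obtain disjoint $L$-element sets $Y_1,\dots,Y_n$ such that every choice of one point from each determines a vertex in $\Delta$. Order each $Y_i$ arbitrarily.

A choice of one pair from each $Y_i$ determines $2n$ points and $2^n$ such vertices, which we index by means of the orderings. Color this choice by the table of the signs $\sgn a_x(v)$, for these points $x$ and vertices $v$. By Theorem~\ref{thm:ramsey}, the coloring is constant on suitable subsets $\{x_{i,1}<\dots<x_{i,K+1}\}\subseteq Y_i$.

Let $j\in[K]^n$, $i\in[n]$, and $t\in[K]\setminus\{j_i\}$. Choose the pair with indices $\{t,j_i\}$ in the $i$th factor, and the pair with indices $\{j_{i'},K+1\}$ in every other factor $i'$. Since the coloring is constant, $\sgn a_{x_{i,t}}(v_j)$ equals some $\eta_i$ whenever $t<j_i$, and some $\eta_i'$ whenever $t>j_i$. Both signs are nonzero by \eqref{eq:simple}.

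It remains to show that $\eta_i'=-\eta_i$. Fix all indices other than $j_i$, and let $j_i$ run through $1,2,3$. This gives three distinct vertices on a line. The hyperplane from the $i$th row through the middle one of these three points strictly separates the other two. Thus both signs occur, and $(x_{i,t})_{i\in[n],t\in[K]}$ satisfies \eqref{eq:grid} with $\eta_{i,t}=\eta_i$. Its box is contained in $\Delta$ by convexity.\qed

\subsection{Proof of Lemma \ref{lem:closed}}\label{app:closed}
Call a row of a grid $\Gamma$ lying in $\Delta$ \emph{closed} if no point of $D(\Gamma)$ has the color of a point in this row. We close the rows one at a time, passing to a smaller grid each time. Lemma~\ref{lem:closed} follows from $n$ applications of the next statement.

\begin{lemma}
For all $n,k\ge2$, there exists $K>k$ with the following property. Let $\Delta$ be convex, let $X(\Delta)$ be properly colored, let $\Gamma$ be a $K$-grid lying in $\Delta$, and let $i_0\in[n]$. Then there is a $k$-grid $\Gamma'$ lying in $\Delta$ in which row $i_0$ is closed, and in which each other row is closed if the corresponding row of $\Gamma$ is.
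\end{lemma}
\begin{proof}
By symmetry, assume that $i_0=1$. Put $L\coloneqq2^{n-1}k(2k+1)$, and let $K$ be a multiple of $k$ with
\begin{equation}\label{eq:K}
K>(n-1)k^{n-1}(4L+L^2).
\end{equation}
We first note a consequence of \eqref{eq:grid}. If one index of a vertex of $\Gamma$ runs through $1,\dots,K$ while the others are fixed, then the resulting vertices appear on a line in this order. Indeed, the hyperplane of the varying row through the $t$th vertex separates the earlier vertices from the later ones.

In this proof, $j=(j_2,\dots,j_n)$ ranges over $[K]^{n-1}$. Set
\[
p_j\coloneqq v_{(1,j)},\qquad q_j\coloneqq v_{(k,j)},\qquad I_j\coloneqq[p_j,q_j]\subseteq B(\Gamma).
\]
Applying \eqref{eq:grid} at both endpoints, we get
\begin{equation}\label{eq:rows}
\sgn a_{x_{i,t}}=\eta_{i,t}\sgn(j_i-t)\quad\text{on all of }I_j,\qquad i\ge2,\ t\in[K].
\end{equation}

For $t\in[k]$, write $b_t\coloneqq x_{1,t}$, let $P_t$ be the color class of $b_t$, and put $P\coloneqq P_1\cup\dots\cup P_k$. Points in different rows of $\Gamma$ share a vertex in $\Delta$ and so have different colors. Hence $P$ contains no point of rows $2,\dots,n$. By \eqref{eq:simple}, for each $z\in P$, the hyperplane $H_z$ meets the line through $I_j$ in a single point $u_j(z)$, and distinct $z$ give distinct points. We say that $z$ is \emph{present at $j$} if $u_j(z)\in I_j$. Equivalently, $\sgn a_z(p_j)\ne\sgn a_z(q_j)$. The points $b_1,\dots,b_k$ are present at every $j$.

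The properness of the coloring enters through the following observation.
\begin{itemize}
\item[$(\ast)$] Suppose that $j$ and $j'$ differ in one coordinate, that $z\in P$ is present at both, and that $z'\ne z$ has the color of $z$. Then $a_{z'}$ has the same nonzero sign at $u_j(z)$ and $u_{j'}(z)$.
\end{itemize}
To see this, note that the segment $[u_j(z),u_{j'}(z)]\subseteq\Delta$ lies in $H_z$ and in the $n-2$ hyperplanes given by the common coordinates of $j$ and $j'$. A zero of $a_{z'}$ on it would be a vertex in $\Delta$ on both $H_z$ and $H_{z'}$.

\smallskip\noindent\emph{Step 1: Only boundedly many points of $P$ are relevant.}
Say that $z\in P_t$ is \emph{near $b_t$ at $j$} if $z$ is present at $j$ and fewer than $k$ points $z'\in P_t$ have $u_j(z')$ strictly between $u_j(b_t)$ and $u_j(z)$. For given $t$ and $j$, there are at most $2k+1$ such points, including $b_t$. Let $P^*$ be the set of points that are near some $b_t$ at some $j$. We claim that $|P^*|\le L$.

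Let $z\ne b_t$ be near $b_t$ at $j$. Fix a coordinate, and let $j^-$ and $j^+$ arise from $j$ by setting it to $1$ and to $K$, respectively. By $(\ast)$ applied to $b_t$, the function $a_z$ has one and the same sign $\sigma\ne0$ at $u_j(b_t)$, $u_{j^-}(b_t)$, and $u_{j^+}(b_t)$. If $z$ were present at neither $j^-$ nor $j^+$, then $a_z$ would have sign $\sigma$ throughout $I_{j^-}$ and $I_{j^+}$. Since $p_j\in[p_{j^-},p_{j^+}]$ and $q_j\in[q_{j^-},q_{j^+}]$, it would have sign $\sigma$ throughout $I_j$, a contradiction. Thus $z$ is present at some $j'\in\{j^-,j^+\}$.

For $z'\in P_t\setminus\{b_t,z\}$, the point $u_j(z')$ lies between $u_j(b_t)$ and $u_j(z)$ exactly when $a_{z'}$ has opposite signs at these two points. By $(\ast)$, this condition is the same for $j$ and $j'$. Hence $z$ is near $b_t$ at $j'$. Repeating the argument for each coordinate, we find that $z$ is near $b_t$ at one of the $2^{n-1}$ elements of $\{1,K\}^{n-1}$. This proves the claim.

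\smallskip\noindent\emph{Step 2: The relevant points keep their order on a subcube.}
The \emph{pattern} of $j$ consists of the signs of $a_z(p_j)$ and $a_z(q_j)$ for all $z\in P^*$, together with the list of the points of $P^*$ present at $j$, ordered from $p_j$ to $q_j$. Let one coordinate $j_i=\tau$ run through $[K]$, the others being fixed. We claim that the pattern changes in at most $4L+L^2$ of the steps $\tau\to\tau+1$.

The points $p_j$ move monotonically along a line, and so do the points $q_j$. Each of the at most $2L$ signs in the pattern therefore changes at most twice. This accounts for at most $4L$ steps.

In any other step, from $j$ to $j'$ say, the same points of $P^*$ are present. For each such point $z'$, the function $a_{z'}$ increases along both $I_j$ and $I_{j'}$, or decreases along both. Suppose that two present points $z$ and $z'$ change their order. Then $a_{z'}$ has opposite signs at $u_j(z)$ and $u_{j'}(z)$, so it vanishes at an interior point $w$ of the segment between them. This point is the vertex determined by $z$, $z'$, and the $n-2$ fixed coordinates, and hence does not depend on $\tau$. On the other hand, \eqref{eq:rows} shows that $\eta_{i,t}a_{x_{i,t}}(w)>0$ holds if and only if $t\le\tau$. Thus $w$ determines $\tau$, and each pair $z,z'$ accounts for at most one such step. This proves the claim.

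It follows that at most $(n-1)K^{n-2}(4L+L^2)$ pairs of lattice neighbors in $[K]^{n-1}$ have different patterns. Divide $[K]^{n-1}$ into $(K/k)^{n-1}$ cubes, each a product of intervals of $k$ integers. By \eqref{eq:K}, some cube $Q$ contains no such pair. The pattern is then constant on $Q$. Denote its list by $\mathcal S$.

\smallskip\noindent\emph{Step 3: The new first row.}
We select entries $z_1,\dots,z_k$ of $\mathcal S$, in the order of $\mathcal S$, with the following property.
\begin{itemize}
\item[$(\ast\ast)$] If $z\notin\{z_1,\dots,z_k\}$ has the color of one of $z_1,\dots,z_k$, then $u_j(z)\notin[u_j(z_1),u_j(z_k)]$ for all $j\in Q$.
\end{itemize}

Suppose first that $\mathcal S$ contains at least $k$ points of some $P_t$. Select $k$ of them that are consecutive among the entries from $P_t$ and include $b_t$. If $(\ast\ast)$ failed at some $j$, take a violating point $z$ with $u_j(z)$ closest to $u_j(b_t)$. All points of $P_t$ between $b_t$ and $z$ have been selected, so there are fewer than $k$ of them. Then $z$ is near $b_t$ at $j$, and so it appears in $\mathcal S$ between $z_1$ and $z_k$. This contradicts the selection.

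Otherwise, $\mathcal S$ contains fewer than $k$ points of each $P_t$. In this case, every point of $P_t$ that is present at some $j\in Q$ appears in $\mathcal S$. If not, the exception closest to $b_t$ along $I_j$ would be separated from $b_t$ by fewer than $k$ points of $P_t$, and would thus belong to $P^*$ after all. The list $\mathcal S$ contains $b_1,\dots,b_k$, so we may select its first $k$ entries, and $(\ast\ast)$ holds.

\smallskip\noindent\emph{Step 4: Verification.}
Let $\Gamma'$ have first row $(z_1,\dots,z_k)$, and let its other rows be those of $\Gamma$, restricted to the intervals that define $Q$. Its vertices are the points $u_j(z_t)\in I_j$, for $t\in[k]$ and $j\in Q$. In particular, $B(\Gamma')\subseteq B(\Gamma)\subseteq\Delta$. Condition \eqref{eq:grid} holds for rows $2,\dots,n$ by \eqref{eq:rows}. It holds for the first row because neither the order of $z_1,\dots,z_k$ along $I_j$ nor the direction in which $a_{z_t}$ increases depends on $j\in Q$. Hence $\Gamma'$ is a $k$-grid.

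Let $z\notin\Gamma'$ have the color of some $z_t$. By $(\ast\ast)$, the function $a_z$ has constant sign on $[u_j(z_1),u_j(z_k)]$ for each $j\in Q$. By $(\ast)$ applied to $z_t$, this sign does not depend on $j\in Q$. Thus $z\notin D(\Gamma')$, and the first row of $\Gamma'$ is closed.

Finally, suppose that row $i\ge2$ of $\Gamma$ is closed, and let $z\in D(\Gamma')$. As $B(\Gamma')\subseteq B(\Gamma)$, we have $z\in D(\Gamma)$ or $z\in\Gamma\setminus\Gamma'$. Since $Q$ is a product of intervals, \eqref{eq:rows} shows that the hyperplanes of the points dropped from rows $2,\dots,n$ miss $B(\Gamma')$. Therefore $z$ belongs to $D(\Gamma)$ or to the first row of $\Gamma$. In either case, its color does not occur in row $i$ of $\Gamma$. Hence row $i$ of $\Gamma'$ is closed.
\end{proof}

\begin{thebibliography}{99}
\bibitem{aronov} B.~Aronov, P.~Erd\H os, W.~Goddard, D.~J. Kleitman, M.~Klugerman, J.~Pach, and L.~J. Schulman. Crossing families. \emph{Combinatorica}, 14(2):127--134, 1994.
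\bibitem{bhk} E.~Barkai, D.~Hansel, and I.~Kanter. Statistical mechanics of a multilayered neural network. \emph{Physical Review Letters}, 65(18):2312--2315, 1990.
\bibitem{baum} E.~B. Baum. On the capabilities of multilayer perceptrons. \emph{Journal of Complexity}, 4(3):193--215, 1988.
\bibitem{br} B.~Bollob\'as and A.~J. Radcliffe. Defect Sauer results. \emph{Journal of Combinatorial Theory, Series A}, 72(2):189--208, 1995.
\bibitem{bubeck} S.~Bubeck, R.~Eldan, Y.~T. Lee, and D.~Mikulincer. Network size and weights size for memorization with two-layers neural networks. arXiv:2006.02855, 2020.
\bibitem{cf} B.~Chazelle and J.~Friedman. A deterministic view of random sampling and its use in geometry. \emph{Combinatorica}, 10(3):229--249, 1990.
\bibitem{cover} T.~M. Cover. Geometrical and statistical properties of systems of linear inequalities with applications in pattern recognition. \emph{IEEE Transactions on Electronic Computers}, EC-14(3):326--334, 1965.
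\bibitem{erdos} P.~Erd\H os. On extremal problems of graphs and generalized graphs. \emph{Israel Journal of Mathematics}, 2:183--190, 1964.
\bibitem{fk} G.~Friedland and M.~M. Krell. A capacity scaling law for artificial neural networks. arXiv:1708.06019, 2017.
\bibitem{gale} D.~Gale. Neighboring vertices on a convex polyhedron. In \emph{Linear Inequalities and Related Systems}, pages 255--263. Princeton University Press, 1956.
\bibitem{grs} R.~L. Graham, B.~L. Rothschild, and J.~H. Spencer. \emph{Ramsey Theory}. Wiley, second edition, 1990.
\bibitem{hb} K.~H\"aberle and H.~B\"olcskei. Separation capacity of scattering networks. arXiv:2606.30822, 2026.
\bibitem{kow93} A.~Kowalczyk. Counting function theorem for multi-layer networks. In \emph{Advances in Neural Information Processing Systems 6}, pages 375--382, 1993.
\bibitem{kow97} A.~Kowalczyk. Estimates of storage capacity of multilayer perceptron with threshold logic hidden units. \emph{Neural Networks}, 10(8):1417--1433, 1997.
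\bibitem{mt} L.~Madden and C.~Thrampoulidis. Memory capacity of two layer neural networks with smooth activations. arXiv:2308.02001, 2023.
\bibitem{mgr} M.~Marchand, M.~Golea, and P.~Ruj\'an. A convergence theorem for sequential learning in two-layer perceptrons. \emph{Europhysics Letters}, 11(6):487--492, 1990.
\bibitem{matousek} J.~Matou\v sek. \emph{Lectures on Discrete Geometry}. Springer, 2002.
\bibitem{md} G.~J. Mitchison and R.~M. Durbin. Bounds on the learning capacity of some multi-layer networks. \emph{Biological Cybernetics}, 60(5):345--365, 1989.
\bibitem{mz} R.~Monasson and R.~Zecchina. Weight space structure and internal representations: A direct approach to learning and generalization in multilayer neural networks. \emph{Physical Review Letters}, 75(12):2432--2435, 1995.
\bibitem{rajput} S.~Rajput, K.~Sreenivasan, D.~Papailiopoulos, and A.~Karbasi. An exponential improvement on the memorization capacity of deep threshold networks. arXiv:2106.07724, 2021.
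\bibitem{rodl} V.~R\"odl. On a packing and covering problem. \emph{European Journal of Combinatorics}, 6(1):69--78, 1985.
\bibitem{solymosi} J.~Solymosi. Dense arrangements are locally very dense. I. \emph{SIAM Journal on Discrete Mathematics}, 20(3):623--627, 2006.
\bibitem{vershynin} R.~Vershynin. Memory capacity of neural networks with threshold and rectified linear unit activations. \emph{SIAM Journal on Mathematics of Data Science}, 2(4):1004--1033, 2020.
\end{thebibliography}

\end{document}
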